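# Rank-based Selection under Arbitrary Constraints with Optimal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Repeated Prophet Inequality of Chatterjee, Mohammadi and Saona, a decision maker (DM) starts without samples, sees only relative ranks, and is never shown an item that she can no longer accept. They study one constraint, namely one choice in each of two equal phases, and place its optimal ratio between $0.495$ and $0.502$.

We determine what such a DM can guarantee when the constraint is arbitrary. Items arrive in a fixed order, with nonnegative i.i.d. values from a known distribution. The benchmark is the optimal online algorithm that sees the values. We show that, for every family of feasible sets, ranks suffice to obtain a fraction $1/e$ of this benchmark. If the positions carry weights in $[1,\Lambda]$, the fraction is $1/(e+\ln\Lambda)$, and this is optimal for every $\Lambda\ge 1$. Without knowing the distribution, the DM can still match any fixed quantile-based algorithm within the same factor. Against the optimal online algorithm, however, her worst-case ratio for $n$ items of unit weight drops to $\Theta(1/\log n)$.

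*Keywords:* Online algorithms; Prophet Inequality; Relative ranks; Feasibility constraints.

## 1 Introduction

*Selection from ranks.* In the Secretary Problem, a decision maker (DM) who can only compare items selects the best one with probability about $1/e$ [GM66]. The same constant is optimal for selecting one of $n$ i.i.d. values from an unknown distribution [CDFS19]. Better ratios are possible if a linear number of samples is provided for free [CDFS19, CDF+21, CCES20].

*The Repeated Prophet Inequality.* Chatterjee, Mohammadi and Saona [CMS22] proposed a model in which samples have to be earned. A list of values is randomly permuted and split into two equal phases. The DM sees relative ranks and may accept one item per phase. Once she accepts, the rest of that phase is hidden from her, so an acceptance costs information as well as opportunity. Treating the phases separately gives the ratio $1/e$ against a Prophet. They give an algorithm with ratio $0.495$ and prove an upper bound of $0.502$. Both bounds hold whether or not the DM knows the list in advance. They also study phases with different weights, and they ask about more phases.

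*Motivation.* How far can guarantees of this kind be extended? An acceptance might block a later interval, use up a budget, or unlock other items. Then the number of items that the DM will see depends on her decisions, and there may be no phases to treat separately. No constant ratio against the Prophet is possible in this generality, even for an algorithm that sees i.i.d. values from a known distribution [BIK07]. That obstacle comes from deciding online. To measure the cost of having only ranks and no samples, we compare the DM with the best *online* algorithm that sees the values.

*Our model.* We keep the information structure of [CMS22] and allow any family of feasible sets. The family need not be closed under taking subsets. Each position has a weight in $[1,\Lambda]$, and the payoff is the weighted sum of the accepted values. We work with i.i.d. values and then transfer the guarantee to randomly permuted lists.

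*Our contribution.* We prove the following.

- For every constraint and every known distribution, ranks suffice for a fraction $1/(e+\ln\Lambda)$ of the optimal online payoff. For unit weights this is $1/e$. The bound holds for every number of items.
- For every $\Lambda\ge1$, this constant cannot be improved. The worst case is approached by problems with a single choice.
- If the distribution is unknown, any fixed algorithm that acts on quantiles can be matched within the same factor. Against the optimal online payoff, the worst-case ratio for unit weights is $\Theta(1/\log n)$.

Thus the baseline $1/e$ of [CMS22] extends to all constraints, against the online benchmark, and no larger constant does. Their two variants, with and without advance knowledge of the values, are in general a logarithmic factor apart. Our results concern the worst case over constraints and do not change their numerical bounds for two equal phases.

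### 1.1 Further related works

Rank-based guarantees without samples are known for structured constraints, where they hold even against the Prophet. The ratio $1/e$ is achievable under a cardinality constraint [BIKK07]. For matroids with randomly assigned values, constant ratios are due to Soto [Sot13] in random order and to Oveis Gharan and Vondrák [OV13] in adversarial order. The latter setting is the closest to ours, although it does not hide blocked items. The recent solutions of the matroid Secretary Problem [Sin26, ABH+26] use both the matroid structure and a random order of the ground set. We know of no earlier constant bound on the loss from using ranks under general constraints.

The optimal online algorithm is an established benchmark in Bayesian selection, mainly for computational questions [PPSW21]. Our question concerns information, and we make no claim about running time. Gravin, Sun and Tang [GST22] show that numerical values give almost no advantage over ranks when the objective is ordinal and an adversary chooses the values. Here the benchmark knows the distribution, and its advantage is real. Logarithmic losses caused by weights or by an unknown horizon appear in [BDG+09, ABT82]. The harmonic weights in our upper bound are in the spirit of those works.

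## 2 Preliminaries

### 2.1 Model

**Constrained selection.** There are $n$ positions with weights $w_1,\dots,w_n\in[1,\Lambda]$. A *constraint* is a nonempty family $\mathcal F$ of subsets of $\{1,\dots,n\}$. The DM knows the weights and the constraint. Positions are processed in increasing order. A decision is *allowed* if, together with the earlier decisions, it agrees with some member of $\mathcal F$.

If accepting the current item is not allowed, the item is skipped and stays hidden. Otherwise it is shown, and the DM irrevocably takes an allowed decision. Accepting the item at position $i$ pays $w_i$ times its value. In [CMS22], $\mathcal F$ consists of the sets with at most one position in each half.

**Values.** In the *i.i.d. model*, values are drawn from a distribution $D$ on $[0,\infty)$ with finite positive mean. We write them as $Q(U_i)$, where $Q$ is nonincreasing and the *quantiles* $U_i$ are independent and uniform on $(0,1)$. Items are ranked by quantile, which breaks ties at random.

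In the *permutation model*, a nonzero list $v_1\ge\dots\ge v_n\ge0$ is assigned to the positions uniformly at random, and ties are broken by index in the list. We write $D_v$ for the law of a uniformly chosen entry of $v$.

**Algorithms.** A *rank algorithm* sees only the rank of each shown item among those shown so far. An item of rank $1$ is a *record*. The algorithm may be randomized, and it may depend on $D$ or $v$, as in the "values observed" variant of [CMS22]. If it does not depend on them, it is *value-oblivious*. A *quantile algorithm* sees the quantile of each shown item and does not depend on $D$. Expected payoffs in the two models are written $\mathrm{ALG}(D)$ and $\mathrm{ALG}(v)$.

**Benchmarks.** Let $\mathrm{ON}(D)$ be the best expected payoff of an online algorithm that knows $D$ and sees the values. Showing it the hidden items would not help, since the values are independent. Let $\mathrm{PRO}(D)$ and $\mathrm{PRO}(v)$ be the expected payoff of the best feasible set in hindsight.

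### 2.2 Our contributions

**Theorem 2.1.** *For every constraint, all weights in $[1,\Lambda]$ and every distribution $D$, there is a rank algorithm with*
$$\mathrm{ALG}(D)\ge\frac{\mathrm{ON}(D)}{e+\ln\Lambda}.$$
*If $D=D_v$, the same algorithm satisfies $\mathrm{ALG}(v)\ge\mathrm{ALG}(D_v)$.*

**Theorem 2.2.** *For every $\Lambda\ge1$ and $\varepsilon>0$, there are a constraint allowing at most one acceptance, weights in $[1,\Lambda]$ and a list $v$ such that every rank algorithm satisfies*
$$\max\{\mathrm{ALG}(D_v),\mathrm{ALG}(v)\}\le\Big(\frac1{e+\ln\Lambda}+\varepsilon\Big)\mathrm{ON}(D_v).$$

Theorem 2.1 turns every i.i.d. Prophet Inequality into one for rank algorithms.

**Corollary 2.3.** *Fix a constraint and weights such that $\mathrm{ON}(D)\ge\gamma\,\mathrm{PRO}(D)$ for all $D$. Then, for every $D$, some rank algorithm obtains $\gamma\,\mathrm{PRO}(D)/(e+\ln\Lambda)$. For every list $v$, some rank algorithm obtains $(1-1/e)\,\gamma\,\mathrm{PRO}(v)/(e+\ln\Lambda)$.*

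The last two results concern value-oblivious algorithms.

**Theorem 2.4.** *For every constraint, all weights in $[1,\Lambda]$ and every quantile algorithm $\mathrm A$, there is a value-oblivious rank algorithm such that $\mathrm{ALG}(D)\ge \mathrm A(D)/(e+\ln\Lambda)$ for all $D$, and $\mathrm{ALG}(v)\ge\mathrm{ALG}(D_v)$ for all $v$.*

**Theorem 2.5.** *Let all weights equal $1$.*

1. *For every constraint, some value-oblivious rank algorithm satisfies $\mathrm{ALG}(D)\ge \mathrm{ON}(D)/\big(2e(\lceil\log_2n\rceil+2)\big)$ for all $D$.*
2. *For every integer $m\ge1$, there is a constraint with $n<2^{2m+1}$, closed under subsets, on which every value-oblivious rank algorithm has $\mathrm{ALG}(D)\le(8/m)\,\mathrm{ON}(D)$ for some Bernoulli distribution $D$.*

### 2.3 Selected previous results

The next position to be shown depends only on the past. So, in both models, we may generate the values in the order in which they are shown, and the following fact applies to that sequence.

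**Lemma 2.6** (Relative ranks [Rén62]). *The relative ranks $R_1,R_2,\dots$ are independent, and $R_j$ is uniform on $\{1,\dots,j\}$. The vector $(R_1,\dots,R_j)$ is independent of the unordered collection of the first $j$ values.*

**Lemma 2.7** (Secretary Problem [GM66]). *Let $\mathrm{sec}_K$ be the largest probability with which a rank algorithm making one choice selects the best of $K$ items. Then $\mathrm{sec}_K\to1/e$.*

**Lemma 2.8** (Binomial variables). *Let $B$ be binomial with parameters $j$ and $p$.*

1. *[Hoe63, Theorem 4] Let $H$ count the successes in $j$ draws without replacement from a population whose proportion of successes is $p$. Then $\mathbb E g(H)\ge\mathbb E g(B)$ for every continuous concave $g$.*
2. *[KB80] If $jp$ is an integer, then $\mathbb P(B\ge jp)\ge1/2$.*

**Overview of the paper.** Section 3 compares ranks and values for a single decision. Section 4 defines our algorithm and proves Theorem 2.1 and Corollary 2.3. Section 5 proves Theorem 2.2. Section 6 treats value-oblivious algorithms.

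## 3 Basic Estimates

Fix $D$, let $X\sim D$, and put
$$z:=e-1 .$$
Note that $z\ge e/(e-1)$. Let $Y_j$ be the conditional expectation of the $j$-th shown value given $R_1,\dots,R_j$. By Lemma 2.6, $Y_j$ is a uniformly chosen one of the $j$ expected order statistics of $j$ draws from $D$.

We decompose values into levels. In every integral over $x\in(0,\infty)$, the letter $p$ stands for $\mathbb P(X>x)$, and $B_j$ is binomial with parameters $j$ and $p$. For $q\in[0,1]$ and real $t>0$, define
$$G(q):=\int\min\{q,p\}\,dx,\qquad G_j(q):=\int\mathbb E\min\{q,B_j/j\}\,dx,$$
$$M(t):=\int\big(1-(1-p)^t\big)\,dx,\qquad f(t):=\frac{M(t)}t,$$
and set $M(0):=0$.

The quantity $G(q)$ is the best expected gain from accepting an item with probability $q$ when its value is seen. The quantity $G_j(q)$ is the same when only its rank among $j$ items is seen. For integer $t$, $M(t)$ is the expected maximum of $t$ draws.

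**Lemma 3.1** (One decision).

1. *For $\tau\ge0$, we have $\mathbb E\max\{X,\tau\}=\max_q\,[G(q)+(1-q)\tau]$. The same holds with $Y_j$ and $G_j$ in place of $X$ and $G$. Moreover, $G_j(1/j)=f(j)$.*
2. *$G_j\le G_{j+1}$.*
3. *If $q\ge1/j$, then $\mathbb E\min\{q,B_j/j\}\ge(1-1/e)\min\{q,p\}$ for all $p$. Hence $G(q)\le\frac e{e-1}G_j(q)\le zG_j(q)$.*
4. *$M$ is nondecreasing and concave on $[0,\infty)$, and continuous on $(0,\infty)$. The function $f$ is nonincreasing and convex.*
5. *$\mathbb E\max\{X,M(t)\}\le M(t+1)$ for all $t>0$.*

*Proof.* (1) The function $G$ is the integral over $[0,q]$ of the nonincreasing quantile function of $X$, which gives the formula. For integer $r$, the expected sum of the $r$ largest of $j$ draws is $\int\mathbb E\min\{r,B_j\}\,dx$. Also, $G_j$ is affine between consecutive multiples of $1/j$. So $G_j$ is the corresponding integral for $Y_j$. Taking $r=1$ gives $G_j(1/j)=f(j)$.

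(2) Realize $B_j$ and $B_{j+1}$ as partial sums of one Bernoulli sequence. Then $\mathbb E[B_j/j\mid B_{j+1}]=B_{j+1}/(j+1)$, and Jensen's inequality applies.

(3) Put $r=jq\ge1$. We have $\min\{r,B_j\}\ge r\big(1-(1-1/r)^{B_j}\big)$. The right side has expectation
$$r\big(1-(1-p/r)^j\big)\ge r(1-e^{-jp/r})\ge(1-1/e)\min\{r,jp\}.$$

(4) The claims on $M$ hold level by level. For $f$, use $(1-(1-p)^t)/t=\int_0^p(1-u)^{t-1}du$.

(5) Put $y=(1-p)^t$. Since $\min\{q,p\}\le q(1-y)+py$, we have $\min\{q,p\}+(1-q)(1-y)\le1-(1-p)y$. Integrate and apply (1). ∎

## 4 Our Algorithm

The possible histories of decisions form a finite rooted tree. Each internal node $u$ corresponds to a shown item and has a weight $w\in[1,\Lambda]$. It has a child $u^+$ reached by accepting. If rejecting is allowed, it also has a child $u^-$.

Define $V(u)$, and $W_s(u)$ for all integers $s\ge0$, to be zero at the leaves. At internal nodes, put
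$$V(u):=\mathbb E\max\{wX+V(u^+),\,V(u^-)\},$$
$$W_s(u):=\mathbb E\max\{wY_{s+1}+W_{s+1}(u^+),\,W_{s+1}(u^-)\}.$$
The second entry is omitted if $u^-$ does not exist. At the root, $V$ equals $\mathrm{ON}(D)$. The number $W_s(u)$ is the value of the subtree at $u$ for a rank algorithm that has already seen $s$ items.

*The algorithm.* At a node of depth $s$, our algorithm takes a decision that attains the maximum in the definition of $W_s(u)$, and accepts in case of a tie. It is a *cutoff algorithm*: at each node $u$, it accepts exactly the ranks up to some integer $r(u)\ge0$.

**Lemma 4.1** (Cutoff algorithms).

1. *Our algorithm is optimal among rank algorithms in the i.i.d. model. Its payoff is $W_0$ at the root.*
2. *$W_s(u)\le W_{s+1}(u)$ for all $s$ and $u$.*
3. *Every cutoff algorithm satisfies $\mathrm{ALG}(v)\ge\mathrm{ALG}(D_v)$.*

*Proof.* Part 1 is backward induction, using Lemma 2.6. Part 2 follows from Lemma 3.1(1,2) by induction on the height of $u$.

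For part 3, each node is reached with the same probability in both models. Given that a node $u$ of depth $j-1$ is reached, the expected gain there in the i.i.d. model is $(w/j)\int\mathbb E\min\{r(u),B_j\}\,dx$. In the permutation model, $B_j$ is replaced by its analogue without replacement. Lemma 2.8(1) finishes the proof. ∎

Let $u^\circ$ be a child of $u$ with the largest value of $V$. It may equal $u^+$. Write $V^+=V(u^+)$ and $V^\circ=V(u^\circ)$, so that $V^\circ\ge V^+$. Since values are nonnegative, with $j=s+1$ we have
$$V(u)=\mathbb E\max\{wX+V^+,V^\circ\},\qquad W_s(u)\ge\mathbb E\max\{wY_j+W_j(u^+),W_j(u^\circ)\}. \tag{1}$$
The inductions below use the constraint only through (1).

*Issues in our setting.* One cannot prove $W_s\ge V/e$ by comparing the two gains at each node. The first rank carries no information, and the loss at that step is recovered only later, when the item serves as a sample. A secretary rule balances these effects by observing a fixed fraction of the items. In a general tree, however, the number of items shown depends on the decisions.

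*Overview of the proof.* We use $V(u)$ in place of the number of remaining items. If $V(u)$ is small compared with the maximum of the samples, we compare the subtree with a single-choice problem that ends at a suitable real time $N$. This is Section 4.1. If $V(u)$ is large, we show that the loss at the current node is paid for by the additional sample. This is Section 4.2. The first part needs a refinement of Lemma 3.1(3), which we prove in Section 4.3.

### 4.1 Small remaining value

For $0<t<N$, define
$$\ell(t,N):=\frac{N-t}{\ln(N/t)},\qquad P(t,N):=t\ln(N/t)\,f\big(\ell(t,N)\big).$$
The logarithmic mean satisfies $t\le\sqrt{tN}\le\ell(t,N)\le N$. For Bernoulli values with a very small parameter $p$, we have $P(t,N)\approx pt\ln(N/t)$. This is the familiar payoff from accepting the first record between times $t$ and $N$.

Call $(s,N)$ *admissible* if $s\ge1$ is an integer and $N$ is a real number with $s<N\le e(s+1)$. For such a pair, put
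$$t:=\max\{s,N/e\},\qquad \pi(s,N):=P(t,N),\qquad a(s,N):=\frac{M(N-s)}{\pi(s,N)}.$$
If $N\ge es$, then $\ell(t,N)=N-t=zN/e\le N-s$. Hence
$$\pi(s,N)=M(zN/e)/z\qquad\text{and}\qquad a(s,N)\ge z. \tag{2}$$
If $N\le es$, write $L=\ln(N/s)\in(0,1]$, $\ell=\ell(s,N)$ and $d=N-s=L\ell$. Then
$$a(s,N)=R\,\frac{f(d)}{f(\ell)}\ge R\ge1,\qquad\text{where } R:=\frac\ell s=\frac{e^L-1}L. \tag{3}$$

**Lemma 4.2** (Comparison of gains). *Let $(s,N)$ be admissible, with $j:=s+1<N$. Then $G(q)\le a(s,N)\,G_j(q)$ for all $q\in[1/j,1]$.*

**Lemma 4.3** (Small remaining value). *For every node $u$ and every admissible $(s,N)$,*
$$W_s(u)\ge\min\Big\{\frac{V(u)}{a(s,N)},\ \pi(s,N)\Big\}.$$

*Proof.* We use induction on the height of $u$, for all admissible pairs at once. The claim is trivial at a leaf. Let $u$ be internal, and write $j=s+1$, $a=a(s,N)$ and $\pi=\pi(s,N)$.

If $N\le j$, then (3) gives $\pi\le M(N-s)\le M(1)=\mathbb EX$. Accepting the current item already earns this much. So assume $N>j$. The pair $(j,N)$ is then admissible. Put
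$$\pi'=\pi(j,N)=P(j,N),\qquad a'=a(j,N),\qquad b=\min\{a,a'\}.$$

*Step 1: the children.* Every child $u'$ of $u$ satisfies
$$W_j(u')\ge\min\{V(u')/b,\ \pi'\}. \tag{4}$$
If $b=a'$, this is the induction hypothesis for $(j,N)$. Otherwise $b=a<a'$, and
$$\pi=M(N-s)/a\ge M(N-j)/a'=\pi'.$$
Then (4) follows from $W_j\ge W_s$ and the induction hypothesis for $(s,N)$.

*Step 2: two inequalities.* We claim that
$$\pi\le\frac{M(j)}j+\Big(1-\frac1j\Big)\pi'\qquad\text{and}\qquad \mathbb E\max\{X,b\pi'\}\le a\pi. \tag{5}$$
The second follows from Lemma 3.1(5), since $b\pi'\le M(N-j)$ and $a\pi=M(N-j+1)$.

For the first, note that $\pi'\le jf(j)=M(j)$, because $N\le ej$. The number $t=\max\{s,N/e\}$ lies in $[j-1,j]$. If $t=j$, then $\pi=\pi'$ and we are done. Otherwise let $\ell_0=\ell(t,j)$. The number $\ell(t,N)$ is the average of $\ell_0$ and $\ell(j,N)$ with weights proportional to $\ln(j/t)$ and $\ln(N/j)$. Convexity of $f$ gives
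$$\frac\pi t\le\ln(j/t)f(\ell_0)+\frac{\pi'}j=\frac{(j-t)M(\ell_0)}{\ell_0^2}+\frac{\pi'}j\le\frac{(j-t)M(j)}{tj}+\frac{\pi'}j .$$
Thus $\pi\le\pi'+\frac{j-t}j\big(M(j)-\pi'\big)$, and $j-t\le1$ proves the claim.

*Step 3: the node $u$.* If $V^\circ\ge b\pi'$, then (1), (4), Lemma 3.1(1) and (5) give
$$W_s(u)\ge\mathbb E\max\{Y_j,\pi'\}\ge\frac{M(j)}j+\Big(1-\frac1j\Big)\pi'\ge\pi .$$
Suppose that $V^\circ<b\pi'$. Since $w\ge1$, the number $\tau:=(V^\circ-V^+)/w$ lies in $[0,b\pi']$. By (1) and (4),
$$V(u)=V^++w\,\mathbb E\max\{X,\tau\},\qquad W_s(u)\ge V^+/b+w\,\mathbb E\max\{Y_j,\tau/b\}.$$
Choose $q$ with $\mathbb E\max\{X,\tau\}=G(q)+(1-q)\tau$. As $b\le a$, it suffices to prove
$$G(q)+(1-q)\tau\le a\,\mathbb E\max\{Y_j,\tau/b\}. \tag{6}$$
If $q\ge1/j$, the right side is at least $aG_j(q)+(1-q)\tau$, and Lemma 4.2 gives (6).

If $q<1/j$, consider the affine function
$$y\longmapsto a\Big(\frac{M(j)}j+\Big(1-\frac1j\Big)\frac yb\Big)-G(q)-(1-q)y .$$
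It is nonnegative at $y=0$, because $G(q)\le G(1/j)\le aM(j)/j$ by Lemma 4.2. It is nonnegative at $y=b\pi'$ by (5). So it is nonnegative at $y=\tau$, which implies (6). ∎

### 4.2 Arbitrary remaining value

We measure the worth of $s$ samples by $m_s:=M(zs)/z$. For $y\ge0$, define
$$\Psi_s(y):=zy+\int_{m_s}^{\max\{y,m_s\}}\min\{\Lambda,\,y/r\}\,dr .$$
The function $\Psi_s$ is continuous, it vanishes at $0$, and $\Psi_s(y)-zy$ is nondecreasing. The integrand is at least $1$, and $m_0=0$. Therefore
$$\Psi_s(y)\ge\max\{zy,\ ey-m_s\},\qquad \Psi_0(y)=(e+\ln\Lambda)\,y. \tag{7}$$
Write $h(c):=\mathbb E(X-c)^+$ and $h_j(c):=\mathbb E(Y_j-c)^+$.

**Lemma 4.4** (Loss at one node). *Let $j\ge1$ and $\eta:=h(zm_j)$. Then $zm_j+\eta\le M(zj+1)$ and $\eta\le m_j-m_{j-1}$. Moreover, for all $c\ge0$,*
$$h(zc)\le z\,h_j(c)+\eta\min\{1,c/m_j\}.$$

*Proof.* The first claim is Lemma 3.1(5). By concavity of $M$, it implies
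$$\eta\le M(zj+1)-M(zj)\le\frac{M(zj)-M(zj-z)}z=m_j-m_{j-1}.$$

If $c\ge m_j$, the last claim follows from $h(zc)\le\eta$. So let $c<m_j$, and choose $q$ with $h(zc)=G(q)-qzc$. If $q\ge1/j$, Lemma 3.1(3) gives $h(zc)\le z(G_j(q)-qc)\le zh_j(c)$.

If $q<1/j$, consider the affine function
$$y\longmapsto G(q)-qzy-z\,\frac{M(j)-y}j .$$
At $y=0$ it is at most $0$, since $G(q)\le G(1/j)\le zM(j)/j$. At $y=m_j$ it is at most $\eta$, since $m_j\le M(j)$ by concavity. So at $y=c$ it is at most $\eta c/m_j$. Finally, $(M(j)-c)/j\le h_j(c)$. ∎

**Lemma 4.5** (Main inequality). *For every node $u$ and every integer $s\ge0$, we have $V(u)\le\Psi_s(W_s(u))$.*

*Proof.* We use induction on the height of $u$. Leaves are trivial. Let $u$ be internal and put $j=s+1$.

*Case 1: $V(u)\le M(zj+1)=M(zs+e)$.* If $s=0$, then $V(u)\le M(e)\le eM(1)\le eW_0(u)$, and (7) applies.

Let $s\ge1$. If $V(u)\le M(zs)$, apply Lemma 4.3 with $N=es$. Here $\pi=M(zs)/z$ and $a=z$, so $W_s(u)\ge V(u)/z$.

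Otherwise, by continuity, $V(u)=M(d)$ for some $d\in[zs,zs+e]$. Apply Lemma 4.3 with $N=s+d\in[es,e(s+1)]$. By (2) and concavity of $M$,
$$W_s(u)\ge\frac1zM\Big(\frac ze\,d+\frac1e\,zs\Big)\ge\frac{M(d)}e+\frac{M(zs)}{ze}=\frac{V(u)+m_s}e .$$
In both situations, (7) gives the claim.

*Case 2: $V(u)>M(zj+1)$.* Define $y^\circ\ge y^+\ge0$ by $\Psi_j(y^\circ)=V^\circ$ and $\Psi_j(y^+)=V^+$. Put
$$c:=\frac{y^\circ-y^+}w,\qquad y:=y^\circ+w\,h_j(c).$$
By (1) and the induction hypothesis, $W_s(u)\ge y$. Since $\Psi_j$ increases at rate at least $z$, we have $V^\circ-V^+\ge zwc$. With $\eta$ as in Lemma 4.4, it follows that
$$\begin{aligned}
V(u)&=V^\circ+w\,h\big((V^\circ-V^+)/w\big)\\
&\le\Psi_j(y^\circ)+w\,h(zc)\\
&\le\Psi_j(y^\circ)+zw\,h_j(c)+\eta\min\{w,\,wc/m_j\}\\
&\le\Psi_j(y)+\eta\min\{\Lambda,\,y/m_j\}.
\end{aligned}$$
If $y\le m_j$, this gives $V(u)\le zm_j+\eta\le M(zj+1)$, contrary to the case assumption. Hence $y>m_j$, and
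$$\Psi_s(y)-\Psi_j(y)=\int_{m_s}^{m_j}\min\{\Lambda,y/r\}\,dr\ge\eta\min\{\Lambda,y/m_j\}.$$
Therefore $V(u)\le\Psi_s(y)\le\Psi_s(W_s(u))$. ∎

*Proof of Theorem 2.1.* Apply Lemma 4.5 at the root with $s=0$. Then use (7) and Lemma 4.1. ∎

*Proof of Corollary 2.3.* By Theorem 2.1, it suffices to show that $\mathrm{PRO}(D_v)\ge(1-1/e)\,\mathrm{PRO}(v)$. We use a standard coupling.

Draw an independent uniform index of the list for every position. For each index that occurs, mark one of its positions uniformly at random. Obtain a permutation by keeping the indices of the marked positions and assigning the unused indices to the other positions at random.

The construction is invariant under relabeling the indices. So the permutation is uniform and independent of the marked set. By symmetry, each position is marked with probability $1-(1-1/n)^n\ge1-1/e$. Now evaluate the best feasible set for the permutation on the i.i.d. values, counting only its marked positions. ∎

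**Remark 4.6.** For unit weights, Lemma 4.5 reads $W_s\ge\min\{V/(e-1),\,(V+m_s)/e\}$. Consider one choice among $n$ items, with $s=\beta n$ samples and $\beta\le1/(e-1)$. For Bernoulli values with parameter tending to $0$, the bound gives the ratio $(1+\beta)/e$. This is the expression known from [CDF+21], which also appears in the analysis of the second phase in [CMS22].

### 4.3 Comparison of gains

It remains to prove Lemma 4.2. We begin with two elementary inequalities. Let
$$\varphi(y):=\frac{1-e^{-y}}y=\int_0^1e^{-yu}\,du .$$
This function is convex and decreasing, with $\varphi(0)=1$, and $y\varphi(y)$ is increasing.

**Lemma 4.7.** *For $0<L\le1$, let $J(L,y):=1-\varphi(L)+\varphi(Ly)-\varphi(y)$. Then*
$$J(L,y)\ge\begin{cases}1-\varphi(y)&\text{if }0<y\le1,\\ 1/e&\text{if }1\le y\le3,\\ \sqrt{3/y}\,/e&\text{if }y\ge3.\end{cases}$$

*Proof.* For $y\le1$, use $\varphi(Ly)\ge\varphi(L)$.

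For $1\le y\le3$, put $\chi(u):=-u\varphi'(u)=(1-(1+u)e^{-u})/u$. Then
$$J(L,y)-\frac1e=\int_L^1\frac{\chi(uy)-\chi(u)}u\,du .$$
The derivative $\chi'(u)$ has the sign of
$$\frac{1+u+u^2-e^u}{u^2}=\frac12-\frac u6-\frac{u^2}{24}-\cdots,$$
which is decreasing in $u$ and positive at $u=1$. So $\chi$ is unimodal and increases on $(0,1]$. Also $\chi(3)>0.266>\chi(1)$. For $u\le1$ we have $uy\in[u,3]$, and hence $\chi(uy)\ge\min\{\chi(u),\chi(3)\}=\chi(u)$.

For $y\ge3$, write $y=3c^2$ with $c\ge1$. If $Lc>1$, concavity of $1-\varphi$ gives
$$J(L,y)\ge1-\varphi(L)\ge L/e\ge1/(ce).$$
If $Lc\le1$, we use
$$c\,(1-\varphi(L))\ge1-\varphi(Lc),\qquad c\,\varphi(3Lc^2)\ge\varphi(3Lc),\qquad c\,\varphi(3c^2)\le\varphi(3).$$
These hold because, respectively, $1-\varphi$ is concave, $u\varphi(u)$ increases, and $\sqrt u\,\varphi(u)$ decreases for $u\ge3$. Together they give $cJ(L,y)\ge J(Lc,3)\ge1/e$. ∎

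**Lemma 4.8.** *Let $B$ be binomial with $j\ge2$ trials and mean $k$. For all $r\ge1$ and $\theta\ge0$,*
$$\frac{\min\{r,k\}}{1+\theta}\le\mathbb E\min\{r,B\}-\mathbb P(B\ge1)+\frac k{1+\theta k}.$$

*Proof.* For $k\le1$, the last term alone suffices. Let $k>1$. The right side is concave and nondecreasing in $r$, so it is enough to check $r=1$ and $r=k$. The case $r=1$ is immediate.

For $r=k$, put $\Delta:=\mathbb E\min\{k,B\}-\mathbb P(B\ge1)$. We need
$$\Delta\ge\frac{\theta k(k-1)}{(1+\theta)(1+\theta k)}.$$
Since $(1+\theta)(1+\theta k)\ge\theta(1+\sqrt k)^2$, it suffices to prove
$$\Delta\ge\frac{k(k-1)}{(1+\sqrt k)^2}=k-\frac{2k}{1+\sqrt k}. \tag{8}$$

*If $k\ge9/4$.* We have $\mathbb E\min\{k,B\}=k-\frac12\mathbb E|B-k|\ge k-\frac12\sqrt k$. So $\Delta\ge k-\frac12\sqrt k-1$. This implies (8) because $3k-3\sqrt k-2\ge0$.

*If $2\le k\le9/4$.* By Lemma 2.8(2) and monotonicity in $k$, we have $\Delta\ge\mathbb P(B\ge2)\ge1/2$. The right side of (8) is at most $9/20$.

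*If $1<k<2$.* Here $\Delta=(k-1)S(k)$, where $S(k):=\mathbb P(B\ge2)$. As $(1+\sqrt k)^2\ge4\sqrt k$, it suffices to show $S(k)\ge\sqrt k/4$.

First, $1-S(1)=2(1-1/j)^{j-1}(1-1/(2j))$. The logarithm of this number is
$$\ln2-1+\sum_{i\ge1}\Big(\frac1{i(i+1)}-\frac1{i2^i}\Big)j^{-i}.$$
The coefficients are nonnegative, so it is largest at $j=2$. This gives $S(1)\ge1/4$.

Next, for $2\le i\le j$ and $1\le k<2$,
$$\frac{\mathbb P(B=i+1)}{\mathbb P(B=i)}=\frac{j-i}{j-k}\cdot\frac k{i+1}\le\frac23 .$$
Hence $S(k)\le3\,\mathbb P(B=2)$, and $kS'(k)=2\,\mathbb P(B=2)\ge\frac23S(k)$. It follows that $S(k)\ge k^{2/3}/4\ge\sqrt k/4$. ∎

*Proof of Lemma 4.2.* Write $a=a(s,N)$ and fix $q\ge1/j$. If $a\ge e/(e-1)$, Lemma 3.1(3) applies. By (2) and (3), we may therefore assume $N<es$ and $R<e/(e-1)$. We use the notation $L,\ell,d,R$ of (3). Let $f_p(t):=(1-(1-p)^t)/t$, so that $f=\int f_p\,dx$. Note that $G_j(q)\ge f(j)$.

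*Case 1: $\ell\ge j$.* We show that, for every $p\in[0,1]$,
$$\frac{\min\{q,p\}}R-\mathbb E\min\{q,B_j/j\}\le f_p(d)-f_p(\ell). \tag{9}$$
This suffices. Indeed, $f(\ell)\le f(j)\le G_j(q)$ and $f(d)\ge f(\ell)$, so integrating (9) gives
$$\frac{G(q)}R\le G_j(q)+f(d)-f(\ell)\le\frac{f(d)}{f(\ell)}\,G_j(q)=\frac aR\,G_j(q).$$

For $p\in\{0,1\}$, the left side of (9) is at most $0$. Let $0<p<1$, and put
$$\rho:=-\ln(1-p),\qquad y:=\rho\ell,\qquad\kappa:=\rho j .$$
Then $p\le\rho$ and $\kappa\le y\le R\kappa$. The right side of (9) equals $\rho\,(\varphi(Ly)-\varphi(y))\ge0$.

Put $q^*:=\max\{p,1/j\}$ and define $\lambda$ by $\mathbb E\min\{q^*,B_j/j\}=(1-\lambda)p$. For $q\ge q^*$, the left side of (9) is at most $p(\lambda-1+1/R)$. If $q<q^*$, then $q^*=p$. On $[0,p]$, the left side is a convex function of $q$ that vanishes at $0$. So in all cases it is at most $\max\{0,\,p(\lambda-1+1/R)\}$.

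We also have $1/R\le\varphi(L)$, which is the inequality $L^2\le2\cosh L-2$. Hence (9) follows once we show
$$\lambda\le J(L,y).$$
There are three bounds on $\lambda$, one for each range in Lemma 4.7.

- We have $(1-\lambda)p\ge\mathbb P(B_j\ge1)/j=\rho\varphi(\kappa)\ge p\varphi(y)$. So $\lambda\le1-\varphi(y)$.
- Lemma 3.1(3) gives $\lambda\le1/e$.
- We have $\lambda p\le\frac12\mathbb E|B_j/j-p|\le\frac12\sqrt{p(1-p)/j}$, and $p/(1-p)=e^\rho-1\ge\rho$. So $\lambda\le\frac1{2\sqrt\kappa}\le\frac12\sqrt{R/y}$. This is at most $\sqrt{3/y}\,/e$, because $R<e/(e-1)<1.6<12/e^2$.

*Case 2: $\ell<j$.* Here $1<d\le\ell<j$. Put $\theta:=(d-1)/j$, so that $1+\theta=N/j$. Since $\ell^2\ge sN$,
$$\pi(s,N)=\frac{sd\,M(\ell)}{\ell^2}\le\frac{d\,M(j)}N,\qquad\text{and so}\qquad a\ge(1+\theta)\frac{f(d)}{f(j)} .$$
For $p<1$, Bernoulli's inequality gives $(1-p)^{-d}\ge1+dp/(1-p)$. Hence $f_p(d)\ge p/(1+(d-1)p)$, which also holds at $p=1$. With $k=jp$, this says $jf_p(d)\ge k/(1+\theta k)$.

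Apply Lemma 4.8 with $r=jq$, divide by $j$, and integrate over the levels. We obtain
$$\frac{G(q)}{1+\theta}\le G_j(q)-f(j)+f(d)\le\frac{f(d)}{f(j)}\,G_j(q),$$
where the last step uses $f(j)\le G_j(q)$ and $f(d)\ge f(j)$. Thus $G(q)\le aG_j(q)$. ∎

## 5 Upper Bound

*Overview of the proof.* As in the upper bound of [CMS22], only one item has a nonzero value. A record at position $i$ is that item with probability proportional to $i$. We give the early positions weights proportional to $1/i$, capped at $\Lambda$. An algorithm that sees values profits from these weights. For a rank algorithm, they make an early record no more attractive than waiting.

*Proof of Theorem 2.2.* Let $c\ge3$ be an integer, and put $K=\lfloor ec\rfloor$ and $n=c^2$. The feasible sets are the empty set and the singletons in $\{1,\dots,K\}$. Take $v=(1,0,\dots,0)$ and
$$w_i=\begin{cases}\min\{\Lambda,c/i\}&\text{if }i\le c,\\ 1&\text{if }i>c.\end{cases}$$
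All asymptotics are for $c\to\infty$.

The distribution $D_v$ is Bernoulli with parameter $1/n$. Accepting the first nonzero value gives
$$n\,\mathrm{ON}(D_v)\ge\Big(1-\frac Kn\Big)\sum_{i\le K}w_i=c\Big(\int_0^1\min\{\Lambda,1/r\}\,dr+e-1+o(1)\Big)=c\,(e+\ln\Lambda+o(1)).$$

Now consider a rank algorithm in the permutation model. Given the first $i$ ranks, the item at position $i$ is $v_1$ with probability $i/n$ if it is a record, and with probability $0$ otherwise. So $n\,\mathrm{ALG}(v)$ is the expected payoff of a stopping rule for the independent rewards
$$Z_i=i\,w_i\,\mathbf 1[R_i=1],\qquad i\le K.$$
The best payoff available from the positions after $c$ is at most $K\,\mathrm{sec}_K$. For $i\le c$, we have $Z_i\le c$. By backward induction and Lemma 2.7,
$$n\,\mathrm{ALG}(v)\le\max\{c,\ K\,\mathrm{sec}_K\}=c\,(1+o(1)).$$
By Lemma 4.1(1,3), the same bound holds for $n\,\mathrm{ALG}(D_v)$. Taking $c$ large proves the theorem. ∎

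**Remark 5.1.** In this example, hidden items come only after the last decision. The upper bound therefore holds even if all items are shown. So hiding the blocked items does not change the worst-case ratio over all constraints.

## 6 Value-oblivious Algorithms

Our algorithm depends on the distribution. We first remove this dependence when the benchmark is a fixed quantile algorithm. We then show that, against $\mathrm{ON}$, removing it costs a logarithmic factor.

*Proof of Theorem 2.4.* There are finitely many cutoff algorithms, say $\mathrm C_1,\dots,\mathrm C_k$. Their payoffs, and the payoff of $\mathrm A$, are linear in the quantile function $Q$. The possible functions $Q$ form a convex set. So the vectors
$$\Big(\mathrm C_i(D)-\frac{\mathrm A(D)}{e+\ln\Lambda}\Big)_{i\le k}$$
form a convex subset of $\mathbb R^k$ as $D$ varies.

Since $\mathrm A(D)\le\mathrm{ON}(D)$ and the algorithm of Theorem 2.1 is a cutoff algorithm, this set does not meet the open negative orthant. A separating hyperplane gives a probability vector $\alpha$ whose inner product with each of these vectors is nonnegative. Run $\mathrm C_i$ with probability $\alpha_i$. The claim for lists follows from Lemma 4.1(3). ∎

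*Proof of Theorem 2.5.* *Part 1.* Let $\nu(p)$ be the value of $\mathrm{ON}$ for Bernoulli values with parameter $p$. This is nondecreasing in $p$. Put $I=\lceil\log_2n\rceil$.

For $0\le i\le I$, let $\mathrm A_i$ be an optimal algorithm for the parameter $2^{-i}$, applied to the indicators $\mathbf 1[U\le2^{-i}]$. This is a quantile algorithm. If the true parameter is $p\in(2^{-i-1},2^{-i}]$, it earns $2^ip\,\nu(2^{-i})\ge\nu(p)/2$.

Let $K\le n$ be the height of the tree, so that $\nu(p)\le Kp$. Let $\mathrm A_*$ follow a longest path until it sees a quantile at most $1/(2n)$. It accepts that item and then continues in any allowed way. For $p\le1/(2n)$, it earns at least $Kp\,(1-1/(2n))^n\ge\nu(p)/2$.

The uniform mixture $\mathrm A$ of these $I+2$ algorithms earns at least $\nu(p)/(2(I+2))$ for every $p$. For a general distribution $D$, an online algorithm accepts in expectation at most $\nu(\mathbb P(X>x))$ items with value above $x$. Indeed, it can be simulated from the indicators of exceeding $x$. Integrating over $x$ gives
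$$\mathrm A(D)\ge\frac1{2(I+2)}\int\nu(p)\,dx\ge\frac{\mathrm{ON}(D)}{2(I+2)} .$$
Now apply Theorem 2.4.

*Part 2.* As in the construction of [BIK07], the first acceptance commits the DM to one block of positions. Our blocks have different sizes and capacities. For $b=1,\dots,m$, block $b$ has $2^{m+b}$ consecutive positions and capacity $c_b=2^{m-b}$. A set is feasible if it lies in one block and respects its capacity.

Let $D_i$ be Bernoulli with parameter $4^{-i}$, for $i=1,\dots,m$. Under $D_i$, the expected number of ones in block $i$ is $c_i$. By Lemma 3.1(3), accepting ones in that block gives $\mathrm{ON}(D_i)\ge(1-1/e)\,c_i$.

Fix a value-oblivious rank algorithm. Let $\alpha_b$ be the probability that its first acceptance lies in block $b$. This does not depend on $i$, because the law of the ranks does not. Condition on this event under $D_i$.

- If $b\ge i$, the payoff is at most $c_b=c_i2^{i-b}$.
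- If $b<i$, the values after the first acceptance are independent of the past. So the expected payoff is at most $1+4^{-i}2^{m+b}=1+c_i2^{b-i}$.

Therefore
$$\sum_{i=1}^m\frac{\mathrm{ALG}(D_i)}{c_i}\le\sum_{i=1}^m\frac1{c_i}+\sum_{b=1}^m\alpha_b\sum_{i=1}^m2^{-|i-b|}\le2+3 .$$
Hence some $i$ satisfies $\mathrm{ALG}(D_i)\le5c_i/m\le(8/m)\,\mathrm{ON}(D_i)$. ∎

**Concluding remarks.** For known i.i.d. values and weights in $[1,\Lambda]$, seeing values instead of ranks is worth a factor of exactly $e+\ln\Lambda$ in the worst case over all constraints. Two questions remain open. (a) In the permutation model, does the same constant hold against an online algorithm that knows the list and sees the values? Our benchmark there is $\mathrm{ON}(D_v)$. (b) What is the optimal constant when an arbitrary constraint is repeated in two phases, as the single-choice constraint is in [CMS22]?
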